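\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Pk}{\mathbb P_{n,k}}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\sE}{\mathsf E}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\Var}{\operatorname{Var}}

\title{CC-Cox: Curve Calibration for Doubly Robust and Efficient\\ ATT Marginal Hazard-Ratio Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-arm survival trials are often analyzed by weighting an external-control cohort and fitting a Cox regression. Lee, Kwon, and Kim (2026) proved that their calibrated version, MEC-Cox, is consistent for the marginal hazard ratio in the treated population when the propensity score is estimated consistently. They left double robustness and semiparametric efficiency open. We settle both questions in their model. MEC-Cox has neither property in general, even with an oracle calibration basis. We propose CC-Cox, which balances the entire predicted control-survival curve. It remains an ordinary weighted Cox regression, with nonnegative, time-constant weights that do not use the trial outcomes. It is consistent if either nuisance learner is consistent, and it is asymptotically normal under a product-rate condition. A closed-form update, which needs no further learner, keeps this robustness and attains the efficiency bound of the marginal proportional hazards model. Its efficiency gain over MEC-Cox and over augmented Cox-score estimators can be arbitrarily large.
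\end{abstract}

\section{Introduction}

When a trial has no concurrent control arm, the survival of its patients is commonly compared with that of patients from a registry or an earlier study. The two cohorts differ at baseline, so the external patients are weighted to resemble the trial patients. A weighted Cox regression on the treatment indicator then estimates the marginal hazard ratio in the trial population, an estimand of average-treatment-effect-on-the-treated (ATT) type. This analysis uses standard software, and its weights can be fixed before any trial outcome is seen. Its weakness is that it relies on the propensity-score model.

\citet{lkk} proposed MEC-Cox, which applies machine-learning-assisted generalized entropy calibration (MEC) to these weights so that finitely many cross-fitted prognostic summaries are balanced. Their main result, Theorem~2, gives consistency when the propensity-score learner is $L_2$-consistent and the calibration problem is regular. It gives no rate or limit distribution, and a good survival learner does not compensate for a poor propensity-score learner. The authors ask whether the method can attain the semiparametric efficiency bound and how it relates to double robustness.

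The closest robustness results change the Cox score. \citet{luo} construct an augmented score that is doubly robust and permits root-$n$ inference with machine learning, also under covariate-dependent censoring. \citet{xu} develop calibrated augmented estimators in discrete time from regression working models. For randomized trials, \citet{lu} augment the Cox score with covariate information, and \citet{zhang} show that balancing weights reproduce a linear augmentation to first order. Combining propensity weights with covariate adjustment in a Cox model is not doubly robust \citep{gabriel}. These augmented estimators all weight event times as a partial likelihood does, which is not optimal in general. Efficiency theory for marginal structural models goes back to \citet{robins98}. We know of no earlier estimator shown to attain the bound for the continuous-time marginal hazard ratio with generic learners.

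In this paper, we replace the finitely many constraints of MEC-Cox by one constraint on the whole predicted survival curve, and call the result curve-calibrated Cox regression (CC-Cox). Theorem~\ref{thm:dr} shows that this change of weights alone gives double robustness and asymptotic normality, with no regularity assumption on the calibration problem. Theorem~\ref{thm:finite} shows that finitely many constraints do not suffice. Theorem~\ref{thm:eff} identifies the efficiency bound and attains it by an update of CC-Cox. Theorem~\ref{thm:blind} shows that weights that ignore the trial outcomes can miss the bound by an arbitrarily large factor.

Section~\ref{sec:setting} fixes the model and recalls MEC-Cox. Section~\ref{sec:cc} treats curve calibration, Section~\ref{sec:eff} treats variance estimation and efficiency, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

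\section{Estimation of Marginal Hazard Ratios with External Controls}\label{sec:setting}

\subsection{Survival setting and causal estimand}

\paragraph{Observed data.}
We observe $n$ independent copies of $O=(X,A,Y,\delta)$. Here $X\in\mathbb R^M$ contains baseline covariates, $A=1$ marks a treated trial patient, and $A=0$ marks an external control, with $p_1=\Pr(A=1)\in(0,1)$. The event time is $T>0$. Follow-up ends at $\tau<\infty$, so the censoring time satisfies $C\le\tau$. We set $Y=\min(T,C)$, $\delta=I(T\le C)$, $\cN(t)=I(Y\le t,\delta=1)$, and $\cY(t)=I(Y\ge t)$. Define
\begin{gather*}
\pi(x)=\Pr(A=1\mid X=x),\qquad q=\pi/(1-\pi),\\
S(t\mid x)=\Pr(T>t\mid X=x,A=0),\qquad G_a(t)=\Pr(C\ge t\mid A=a).
\end{gather*}
We write $P_a$ for the law of $X$ given $A=a$, $\Pn$ for the sample mean, and $\Gn=\sqrt n(\Pn-\E)$.

\paragraph{Causal assumptions.}
Let $T^0,T^1$ be the potential event times. The following hold throughout.
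\begin{itemize}[leftmargin=1.5em]
\item[] \textbf{\textit{A1. Consistency.}} $T=T^A$.
\item[] \textbf{\textit{A2. Transportability.}} $T^0\perp A\mid X$.
\item[] \textbf{\textit{A3. Positivity.}} The odds $q$ are bounded above.
\item[] \textbf{\textit{A4. Censoring and follow-up.}} $C\perp(T^0,T^1,X)\mid A$, $\Pr(Y=\tau\mid A=a)>0$ for $a=0,1$, and $\Pr(\delta=1\mid A=1)>0$.
\end{itemize}
These are the assumptions of \citet{lkk}, with their Cox regularity conditions made explicit in A4.

\paragraph{Parameter of interest.}
Let $\lambda^a$ be the hazard of $T^a$ given $A=1$. The target $\theta_0=\theta_{ATT}$ is defined by the marginal proportional hazards model
\begin{equation}\label{eq:ph}
\lambda^1(t)=e^{\theta_0}\lambda^0(t),\qquad 0\le t\le\tau .
\end{equation}
We assume \eqref{eq:ph} throughout and put $\Lambda^a(t)=\int_0^t\lambda^a$ and $\Lambda=\Lambda^0$.

\subsection{The weighted Cox score}

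Given external-control weights $w_i\ge0$, put $\wh\omega_i=A_i+(1-A_i)w_i$ and
\[
\wh N_a(t)=\Pn\{\wh\omega I(A=a)\cN(t)\},\qquad
\wh R_a(t)=\Pn\{\wh\omega I(A=a)\cY(t)\},\qquad \wh N=\wh N_0+\wh N_1 .
\]
With $\wh a(\cdot\,;\theta)=e^\theta\wh R_1/(\wh R_0+e^\theta\wh R_1)$, the score process and its negative derivative in $\theta$ are
\[
\wh U(t;\theta)=\wh N_1(t)-\int_0^t\wh a\,d\wh N,\qquad
\wh\Gamma(t;\theta)=\int_0^t\wh a(1-\wh a)\,d\wh N .
\]
The weighted Cox estimator solves $\wh U(\tau;\theta)=0$.

The population versions $N_a,R_a,N,\bar a,U,\Gamma$ use $\E$ in place of $\Pn$ and the weight $\omega=A+(1-A)q(X)$. An omitted argument $\theta$ equals $\theta_0$. The variable $\xi=(1-A)q(X)-A$ satisfies $\E(\xi\mid X)=0$. Together with A1--A4 this gives
\begin{equation}\label{eq:pop}
R_a=p_1G_ae^{-\Lambda^a},\qquad dN_a=R_ae^{a\theta_0}\,d\Lambda,\qquad dN_1=\bar a\,dN .
\end{equation}
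Hence $U(t;\theta_0)=0$ for all $t$, and $\Gamma(\tau)>0$. Let $d\cM=d\cN-\cY e^{\theta_0A}d\Lambda$, and define the bounded functions
\begin{equation}\label{eq:psi}
\eta_t=\int_0^t(A-\bar a)\,d\cM,\qquad
m_t(x)=\E(\eta_t\mid X=x,A=0),\qquad
\psi_t=\omega\eta_t-\xi m_t(X).
\end{equation}
Explicitly, $m_t(x)=\int_0^t\bar aG_0\{dS(u\mid x)+S(u\mid x)\,d\Lambda(u)\}$.

\subsection{The existing MEC-Cox estimator}

Let $n_1=\sum_iA_i$. MEC-Cox starts from cross-fitted odds $\wh q_i$, normalized to $\wh d_i=n_1\wh q_i/\sum_{j:A_j=0}\wh q_j$. It also uses a cross-fitted basis $\wh h_i\in\mathbb R^p$ of fixed dimension, trained on external controls, whose first coordinate is one. Its positive weights minimize
\begin{equation}\label{eq:mec}
\sum_{i:A_i=0}D_G(w_i\|\wh d_i)\quad\text{subject to}\quad
\sum_{i:A_i=0}w_i\wh h_i=\sum_{i:A_i=1}\wh h_i ,
\end{equation}
where $D_G(u\|d)=G(u)-G(d)-G'(d)(u-d)$. We take $G''$ to be continuous and positive on $(0,\infty)$, as it is for every generator listed by \citet{lkk}. Their default basis consists of predicted survival probabilities at a few landmark times. We write $\wh\theta_{\rm MEC}$ for the resulting weighted Cox estimator.

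\section{Curve Calibration for Weighted Cox Regression}\label{sec:cc}

\subsection{Relevant literature on balancing weights}

Calibration on fitted outcome predictions is the model calibration of \citet{wu}. For means, balancing a correct outcome model gives double robustness \citep{zhao}. Approximate balance with a quadratic objective is due to \citet{zub}, and uniform balance over a function class is studied by \citet{hw}. \citet{pham} use balancing for counterfactual survival probabilities. Our construction draws on these ideas. The difficulty here is that the Cox score is nonlinear in the weights, so one weight vector must correct every risk set at once. This is possible because the predicted curves are monotone in time and therefore form a small function class, however complex the learner is in $x$.

\subsection{Construction of the CC-Cox estimator}

Split the indices, independently of the data, into a fixed number $K\ge2$ of nearly equal folds $\mathcal J^{(k)}$. From the data outside fold $k$, without using trial outcomes, fit odds $\wh q^{(-k)}\ge0$ and survival curves $\wh S^{(-k)}(t\mid x)\in[0,1]$. The curves must be nonincreasing and right-continuous in $t$ and equal to one at $t=0$. For $i\in\mathcal J^{(k)}$, write $\wh q_i$ and $\wh S_i(t)$ for their values at $X_i$.

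Choose a sequence $L_n\ge1$ with $L_n=O(n^{1/4})$. Within fold $k$, the weights $\wh w_i\ge0$ minimize $\sum_{i\in\mathcal J^{(k)}}(1-A_i)(w_i-\wh q_i)^2$ subject to
\begin{equation}\label{eq:cc}
\sup_{0\le t\le\tau}\Bigl|\frac1n\sum_{i\in\mathcal J^{(k)}}\{(1-A_i)w_i-A_i\}\,\wh S_i(t)\Bigr|\le n^{-1/2}L_n^{-1/4}.
\end{equation}
For step-function learners, such as Cox regression and survival forests, this is a finite quadratic program. If it is infeasible, we keep $\wh w_i=\wh q_i$; Lemma~\ref{lem:weights} shows that the probability of this event tends to zero. The CC-Cox estimator $\wh\theta_{\CC}$ is the weighted Cox estimator with the pooled weights $\wh w_i$.

\subsection{Conditions for double robustness and asymptotic normality}

Let $\epsilon_q,\epsilon_S\in(0,1]$ be deterministic sequences such that, for each $k$,
\begin{equation}\label{eq:rates}
\int(\wh q^{(-k)}-q)^2\,dP_0=O_p(\epsilon_q^2),\qquad
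\int\sup_{t\le\tau}\{\wh S^{(-k)}(t\mid x)-S(t\mid x)\}^2\,dP_0(x)=O_p(\epsilon_S^2).
\end{equation}
An inconsistent learner corresponds to the value one. Put
\[
\zeta_n=\sqrt n\,\epsilon_q\epsilon_S+\epsilon_q+L_n\epsilon_S+L_n^{-1/4}.
\]

\begin{theorem}\label{thm:dr}
Suppose \eqref{eq:rates} holds. In each of the following cases, $\wh\theta_{\CC}$ exists and is unique with probability tending to one.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item If $\epsilon_q\epsilon_S\to0$, then
\[
\wh\theta_{\CC}-\theta_0=O_p\{n^{-1/2}(1+L_n\epsilon_S)+\epsilon_q\epsilon_S\}.
\]
In particular, $\wh\theta_{\CC}$ is consistent if either learner is. For bounded $L_n$ the rate is $n^{-1/2}+\epsilon_q\epsilon_S$.
\item Suppose that, for each $t\le\tau$ and $k$, $\wh S^{(-k)}(t\mid\cdot)$ converges in $L_2(P_0)$, in probability, to a fixed function $\bar S(t\mid\cdot)$. If each $S(t\mid\cdot)$ lies in the closed linear span of $\{\bar S(u\mid\cdot):u\le\tau\}$, then $\wh\theta_{\CC}$ is consistent.
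\item If $\zeta_n\to0$, then $\sqrt n(\wh\theta_{\CC}-\theta_0)=\Gn\psi_\tau/\Gamma(\tau)+O_p(\zeta_n)$. The limit law is $N(0,V_{\CC})$, where $V_{\CC}=\E\psi_\tau^2/\Gamma(\tau)^2$.
\end{enumerate}
\end{theorem}

For fitted propensity scores bounded away from one, condition C1 of \citet{lkk} allows $\epsilon_q\to0$. Part (a) therefore gives their conclusion under C1 alone, and gives it again when C1 fails but the survival learner is consistent. Part (b) covers cases in which both learners are wrong, such as the following.

\begin{corollary}\label{cor:prog}
Suppose \eqref{eq:rates} holds and the survival learner converges as in Theorem~\ref{thm:dr}(b) to $\exp\{-\Lambda_*(t)e^{\Psi(x)}\}$, where $\Lambda_*$ is continuous and $\Lambda_*(0)=0<\Lambda_*(\tau)$. If $T\perp X\mid\Psi(X),A=0$, then $\wh\theta_{\CC}$ is consistent.
\end{corollary}

Thus a Cox learner only has to find a prognostic score in the sense of \citet{hansen}. Its link function and baseline hazard may be wrong. An augmented estimator built from the same learners does not have this protection in general, because its bias involves $\E\{(1-A)(\wh q-q)(S-\bar S)\}$.

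\subsection{Failure of finite calibration bases}

The next theorem shows that Theorem~\ref{thm:dr} cannot be obtained by choosing a better basis in \eqref{eq:mec}.

\begin{theorem}\label{thm:finite}
Suppose $\theta_0=0$, $G_0=G_1$, and $q$ is bounded away from zero. Let $\epsilon_n\in(0,1]$ satisfy $n\epsilon_n^4\to\infty$. Let the MEC-Cox basis be uniformly bounded, with $\|\wh h^{(-k)}-h\|_{L_2(P_0)}=o_p(\epsilon_n)$ for a fixed $h$ such that $\E(Ahh^\top)$ is nonsingular. Suppose that $S(t_0\mid\cdot)\notin\operatorname{span}(h)$ in $L_2(P_1)$ for some $t_0\le\tau$. Then there are a function $v$ with $|v|\le1/2$ and a constant $c>0$ with the following property. With the fitted odds $\wh q=q(1+\epsilon_nv)$ and any generator, with probability tending to one, every MEC-Cox estimate satisfies
\[
\wh\theta_{\rm MEC}\le-c\,\epsilon_n^2 .
\]
\end{theorem}

If the external cohort follows a Cox model with a continuously distributed risk score, the functions $S(t\mid\cdot)$ span an infinite-dimensional space; see the proof of Corollary~\ref{cor:prog}. The span condition then holds for every finite basis, including one computed from the true $S$. Taking $\epsilon_n=1$ shows that MEC-Cox is not doubly robust. Taking $\epsilon_n=n^{-1/5}$ shows that it need not be root-$n$ consistent even when the propensity-score learner is consistent and the survival model is known. CC-Cox is asymptotically normal in the latter case.

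\section{Variance Estimation and Semiparametric Efficiency}\label{sec:eff}

\subsection{Variance estimation for the CC-Cox estimator}

Use the weights $\wh w_i$ and evaluate $\wh a$ and $\wh\Gamma$ at $\wh\theta=\wh\theta_{\CC}$. Put $d\wh\Lambda=d\wh N/(\wh R_0+e^{\wh\theta}\wh R_1)$ and, in view of \eqref{eq:pop}, $\wh G_0=\wh R_0e^{\wh\Lambda}/\wh R_0(0)$. Define
\begin{gather*}
\wh\eta_{t,i}=\int_0^t(A_i-\wh a)(d\cN_i-\cY_ie^{\wh\theta A_i}d\wh\Lambda),\qquad
\wh m_{t,i}=\int_0^t\wh a\,\wh G_0\,(d\wh S_i+\wh S_i\,d\wh\Lambda),\\
\wh\psi_{t,i}=\wh\omega_i\wh\eta_{t,i}-\{(1-A_i)\wh w_i-A_i\}\wh m_{t,i}.
\end{gather*}

\begin{proposition}\label{prop:var}
If \eqref{eq:rates} holds and $\zeta_n\to0$, then $\sup_t\Pn(\wh\psi_t-\psi_t)^2=O_p(\zeta_n^2)$. Consequently, $\Pn\wh\psi_\tau^2/\wh\Gamma(\tau)^2$ is consistent for $V_{\CC}$.
\end{proposition}

\subsection{Stacked scores and the efficient update}

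The Cox score leaves two sources of information unused. First, model \eqref{eq:ph} centers the whole process $\wh U(t;\theta_0)$, not only its endpoint. Second, covariates predict what would have happened to censored patients \citep{rr,lu}. We recover both by combining a growing number of estimating equations, in the spirit of \citet{chamberlain}. We use two further assumptions. Let $T^*=T$ if $T\le\tau$, and $T^*=\infty$ otherwise.
\begin{itemize}[leftmargin=1.5em]
\item[] \textbf{\textit{A5. Continuous dropout.}} The law of $C$ has no atoms in $[0,\tau)$.
\item[] \textbf{\textit{A6. Nondegenerate trial outcomes.}} There are $\alpha>0$ and a set $\mathcal X_0$ with $P_1(\mathcal X_0)>0$ such that $\Pr(T^*\in\cdot\mid X=x,A=1)\ge\alpha\Pr(T^*\in\cdot\mid A=1)$ for $x\in\mathcal X_0$.
\end{itemize}
Assumption A6 holds if, for a positive fraction of trial patients, the conditional hazard lies between two positive multiples of $\lambda^1$. It resembles a condition used by \citet{brw} for known marginals, and is needed only for the lower bound.

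\paragraph{Censoring scores.}
Let $\cN^c(t)=I(Y\le t,Y<\tau,\delta=0)$, $\Lambda^c_a=-\log G_a$, and $d\cM^c=d\cN^c-\cY\,d\Lambda_A^c$. For a function $b(X)$, let $\bar b_a(u)=\E\{b(X)\mid A=a,Y\ge u\}$, and let $\wh b_a(u)$ be its unweighted sample version. Define
\[
\wh Z_{a,b,t}=\Pn\Bigl[I(A=a)\int_0^t\{b(X)-\wh b_a\}\,d\cN^c\Bigr],\qquad
\chi_{a,b,t}=I(A=a)\int_0^t\{b(X)-\bar b_a\}\,d\cM^c .
\]
The estimate $\wh\chi_{a,b,t}$ substitutes $\wh b_a$ and the Nelson--Aalen estimator of $\Lambda_a^c$.

\paragraph{Stacked system.}
Fix a countable dense set $\mathcal T\subset(0,\tau]$ that contains $\tau$. Fix also a countable family $\mathcal B$ of functions into $[-1,1]$ whose span is dense in $L_2(P_0)$ and in $L_2(P_1)$. Indicators of orthants with rational corners always qualify. Enumerate as $(\wh W_j,z_j,\gamma_j)$, $j\ge1$, all the triples
\[
\bigl(\wh U(t;\wh\theta_{\CC}),\psi_t,\Gamma(t)\bigr)\quad\text{and}\quad
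\bigl(\wh Z_{a,b,t},\chi_{a,b,t},0\bigr),\qquad t\in\mathcal T,\ b\in\mathcal B,\ a\in\{0,1\},
\]
starting with $z_1=\psi_\tau$. Let $\phi_{\eff}$ be the element of smallest $L_2$ norm in the closed affine space
\[
\mathcal C=\operatorname{cl}\Bigl\{\sum_{j\le J}c_jz_j:\ J<\infty,\ \sum_{j\le J}c_j\gamma_j=1\Bigr\},
\]
and put $V_{\eff}=\E\phi_{\eff}^2$.

Choose $J=J_n\to\infty$. Let $\wh W,\wh z,\wh\gamma\in\mathbb R^J$ collect the first $J$ statistics and the estimates of $z_j$ and $\gamma_j$ given above. Put
\begin{equation}\label{eq:update}
\wh\Sigma=\Pn\wh z\wh z^\top+J^{-1}I_J,\qquad
\wh c=\frac{\wh\Sigma^{-1}\wh\gamma}{\wh\gamma^\top\wh\Sigma^{-1}\wh\gamma},\qquad
\wh\theta_{\eff}=\wh\theta_{\CC}+[\wh c^\top\wh W]_n ,
\end{equation}
where $[\,\cdot\,]_n$ truncates at $\pm n^{-1/2}\log n$.

\begin{theorem}\label{thm:eff}
Suppose \eqref{eq:rates} holds.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
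\item The estimator $\wh\theta_{\eff}$ is consistent whenever $\wh\theta_{\CC}$ is.
\item If A5 holds and $J_n^4\zeta_n\to0$, then
\[
\sqrt n(\wh\theta_{\eff}-\theta_0)=\Gn\phi_{\eff}+o_p(1),\qquad
\Pn(\wh c^\top\wh z)^2\overset p\longrightarrow V_{\eff}.
\]
\item If A5 and A6 hold, then $\phi_{\eff}$ is the efficient influence function for $\theta_0$ in the model defined by A1--A4 and \eqref{eq:ph}, and $V_{\eff}>0$. Hence, under (b), $\wh\theta_{\eff}$ is semiparametrically efficient and its Wald intervals are asymptotically valid.
\end{enumerate}
\end{theorem}

Under the usual conditions $\epsilon_q\to0$, $\epsilon_S\to0$, and $\epsilon_q\epsilon_S=o(n^{-1/2})$, the rate condition in (b) holds when $L_n$ and then $J_n$ are chosen to diverge slowly enough. The single choice
\[
L_n=\exp\bigl(\sqrt{\log n}\bigr),\qquad J_n=\lceil\log n\rceil
\]
works for all rates $\epsilon_q=n^{-r}$ and $\epsilon_S=n^{-s}$ with $r,s>0$ and $r+s>1/2$. No hazard is assumed to be smooth, and no outcome model is fitted in the trial cohort.

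\subsection{Efficiency gain relative to outcome-blind weighting}

Call external-control weights \emph{outcome-blind} if they depend only on the pairs $(A_i,X_i)$, the external outcomes, and independent randomization. Put
\begin{gather*}
\rho_n=\max_{a=0,1}\bigl(\|\wh N_a-N_a\|_\infty+\|\wh R_a-R_a\|_\infty\bigr),\\
V_{\rm blind}=\E\{A\Var(\eta_\tau\mid X,A=1)\}/\Gamma(\tau)^2 .
\end{gather*}

\begin{theorem}\label{thm:blind}
Let $\wh\theta$ be a weighted Cox estimator with nonnegative outcome-blind weights for which $\rho_n=o_p(1)$. Then, for every $x>0$,
\[
\limsup_{n\to\infty}\Pr(\sqrt n\,|\wh\theta-\theta_0|\le x)\le\Pr\{|N(0,V_{\rm blind})|\le x\}.
\]
For every $\nu\in(0,1/2)$ there is a law satisfying A1--A6 and \eqref{eq:ph} with $V_{\rm blind}\ge8/9$ and $V_{\eff}\le34\nu$.
\end{theorem}

MEC-Cox weights are outcome-blind. The proof of Theorem~2 of \citet{lkk} shows that they approach $q(X_i)$ in empirical $L_1$ norm, which gives $\rho_n=o_p(1)$. Thus no basis or generator covered by that theorem makes MEC-Cox efficient in general.

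The law in Theorem~\ref{thm:blind} has no confounding and no censoring before $\tau$. There, augmenting the Cox score by its regression on $X$, as in \citet{lu} and \citet{luo}, gives the influence function $\psi_\tau/\Gamma(\tau)$. Its variance is $V_{\CC}\ge V_{\rm blind}$. The gain of $\wh\theta_{\eff}$ over those estimators is therefore also unbounded.

\section{Discussion}\label{sec:disc}

Double robustness can be obtained within weighted Cox regression, with weights fixed before the trial outcomes are seen, provided that whole curves are balanced. Efficiency cannot be obtained in this way in general, but the update \eqref{eq:update} supplies it from the same two learners.

Our results have three limitations. They keep the source-specific independent censoring of \citet{lkk}, whereas \citet{luo} allow censoring to depend on covariates. The efficient update relies on model \eqref{eq:ph}; if that model fails, the update stays small but its interval is not justified. Finally, the results are asymptotic. We report no simulations, and the finite-sample choice of $L_n$, $J_n$, and the order of the stacked scores remains to be studied.

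\appendix
\section{Proofs of the Main Theorems and Technical Details}

\subsection{Preliminary results}

\paragraph{Notation.}
The symbol $\lesssim$ hides constants that depend on neither $n$ nor the fitted learners. Put $\|f\|_n^2=\Pn f^2$ and $\Pk f=n^{-1}\sum_{i\in\mathcal J^{(k)}}f(O_i)$. For a function $g(Y,\delta)$, let $\sE_ag(x)=\E(g\mid X=x,A=a)$. Statements about suprema are understood in outer probability.

\paragraph{Bounded variation.}
For $f$ on $[0,\tau]$, let $\|f\|_v$ be the sum of its supremum norm and its total variation. By the Jordan decomposition and the layer-cake formula, $f$ is a signed mixture of indicators of intervals $[0,t]$ and $[0,t)$, with total mass at most $\|f\|_v$. Hence, for distribution functions $H,H'$ of finite measures,
\begin{equation}\label{eq:parts}
\sup_t\Bigl|\int_0^tf'\,dH'-\int_0^tf\,dH\Bigr|\lesssim\|f'-f\|_\infty H'(\tau)+\|f\|_v\|H'-H\|_\infty .
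\end{equation}

Let $\cV$ be the class of $g(y,\delta)$ with $\|g(\cdot,\delta)\|_v\le1$ for $\delta=0,1$. Given $C=c$, we have $g(Y,\delta)=g(c,0)+\{g(T,1)-g(c,0)\}I(T\le c)$. Since $S(0\mid\cdot)=1$, it follows from A4 that $\sE_0g$ is a signed mixture of the functions $S(t\mid\cdot)$ and $S(t-\mid\cdot)$, $t\le\tau$. Its total mass is bounded uniformly over $g\in\cV$. In fold $k$, let $\wh\sE_0g$ be the same mixture with $\wh S^{(-k)}$ in place of $S$.

\paragraph{Empirical processes.}
Call a uniformly bounded class $\mathcal F$ \emph{tame} if its $\varepsilon$-entropy in $L_2(Q)$ is $\lesssim1/\varepsilon$, uniformly over probability measures $Q$. Tameness is preserved by sums, absolute values, and multiplication by a fixed bounded function.

\begin{lemma}\label{lem:ep}
Signed mixtures, with bounded mass, of a pointwise totally ordered family of functions into $[0,1]$ form a tame class. In particular, $\cV$, $\sE_a\cV$, and $\wh\sE_0\cV$ are tame. For a tame class $\mathcal F$ and $\sigma>0$,
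\[
\E\sup\{|\Gn f|:f\in\mathcal F,\ \E f^2\le\sigma^2\}\lesssim\sigma^{1/2}+n^{-1/6}.
\]
\end{lemma}

\begin{proof}
If $0\le f\le f'\le1$, then $Q(f'-f)^2\le Qf'-Qf$. An ordered family therefore has covering numbers $\lesssim\varepsilon^{-2}$, also after adjoining its negatives and zero. Theorem~2.6.9 of \citet{vw96} states that covering numbers $\lesssim\varepsilon^{-V}$ give entropy $\lesssim\varepsilon^{-2V/(V+2)}$ for the closed convex hull. Take $V=2$.

For a class with constant envelope, Theorem~2.1 of \citet{vw11} bounds the expected supremum by a multiple of $\mathcal E(\sigma)\{1+\mathcal E(\sigma)/(\sigma^2\sqrt n)\}$, where $\mathcal E$ is the uniform entropy integral. Here $\mathcal E(\sigma)\lesssim\sigma^{1/2}$. Apply this with $\max(\sigma,n^{-1/3})$ in place of $\sigma$.
\end{proof}

Consequently, the supremum of $|\Gn f|$ over a random subfamily of a tame class with $L_2$ radius $O_p(\sigma_n)$ is $O_p(\sigma_n^{1/2}+n^{-1/6})$.

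\paragraph{Stability of the Cox root.}
The next lemma applies to arbitrary nonnegative weights.

\begin{lemma}\label{lem:root}
Suppose $\rho_n=o_p(1)$. With probability tending to one, the root $\wh\theta$ exists, is unique, and satisfies $|\wh\theta-\theta_0|\lesssim\rho_n$. Moreover, uniformly in $t$ and in $\theta$ between $\theta_0$ and $\wh\theta$,
\begin{gather}
\|\wh a(\cdot\,;\theta)\|_v\lesssim1,\qquad |\wh a(t;\theta)-\bar a(t)|+|\wh\Gamma(t;\theta)-\Gamma(t)|\lesssim\rho_n,\notag\\
\wh U(t;\theta_0)=\wh U(t;\wh\theta)+\{\Gamma(t)+O(\rho_n)\}(\wh\theta-\theta_0).\label{eq:mvt}
\end{gather}
\end{lemma}

\begin{proof}
For small $\rho_n$, the $\wh R_a$ are monotone and bounded away from zero and infinity. So, for $|\theta-\theta_0|\le1$, $\wh a(\cdot\,;\theta)$ has bounded variation and is within $O(\rho_n)$ of $\bar a(\cdot\,;\theta)$. By \eqref{eq:parts}, $\wh U$ and $\wh\Gamma$ are uniformly within $O(\rho_n)$ of $U$ and $\Gamma$ on this range. The function $\wh U(\tau;\cdot)$ is nonincreasing on $\mathbb R$, is $O(\rho_n)$ at $\theta_0$, and has slope bounded away from zero near $\theta_0$. This gives the claims about the root. The remaining claims follow from the mean-value theorem, since $\bar a$ and $\Gamma$ are Lipschitz in $\theta$.
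\end{proof}

\subsection{Proof of Theorem~\ref{thm:dr} and Corollary~\ref{cor:prog}}

Since $L_n=O(n^{1/4})$, both $n^{-1/6}$ and $L_n/\sqrt n$ are $O(L_n^{-1/4})$, and hence $O(\zeta_n)$.

\paragraph{Feasibility and stability of the weights.}
The true odds have imbalance of order $n^{-1/2}$, so they need not satisfy \eqref{eq:cc}. We show that a small relative change of them does.

\begin{lemma}\label{lem:weights}
With probability tending to one, \eqref{eq:cc} is feasible in every fold. Moreover, $\|\wh\omega-\omega\|_n=O_p(e_n)$, where $e_n=\epsilon_q+L_n/\sqrt n$.
\end{lemma}

\begin{proof}
Fix $k$ and condition on its training data. Let $\mathcal H$ be the absolutely convex hull of the functions $\wh S^{(-k)}(t\mid\cdot)$. Fix $B\ge1$ and put $r=BL_n/\sqrt n$, which is at most $1/2$ for large $n$. Consider weights $w_i'=q(X_i)(1-u_i)$ with $|u_i|\le r$. By the finite-dimensional minimax theorem, the smallest value of the left side of \eqref{eq:cc} among them is
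\begin{equation}\label{eq:dual}
\min_{|u_i|\le r}\ \sup_{h\in\mathcal H}\Pk\{\xi h-(1-A)quh\}
=\sup_{h\in\mathcal H}\Pk\{\xi h-r(1-A)q|h|\}.
\end{equation}
Let $\kappa=|\mathcal J^{(k)}|/n$ and
\[
Z_n=\sqrt n\sup_{h\in\mathcal H}\Bigl[|\Pk\xi h|+\bigl|\Pk\{(1-A)q|h|\}-\kappa\E(A|h|)\bigr|\Bigr].
\]
Both processes are centered, so $\E Z_n\lesssim1$ by Lemma~\ref{lem:ep}. The objective on the right of \eqref{eq:dual} is at most $Z_n/\sqrt n-r\kappa\E(A|h|)$. On the event $Z_n\le\sqrt B$, it is therefore negative unless $\E(A|h|)\le(\kappa\sqrt BL_n)^{-1}$.

For the remaining $h$, the objective is at most $|\Pk\xi h|$, and
\[
\E(\xi h)^2=\E\{A(1+q)h^2\}\lesssim B^{-1/2}L_n^{-1}.
\]
By Lemma~\ref{lem:ep}, the expected supremum of $|\Pk\xi h|$ over these $h$ is $\lesssim n^{-1/2}(B^{-1/8}L_n^{-1/4}+n^{-1/6})$. Markov's inequality shows that some $w'$ satisfies \eqref{eq:cc}, except on an event of probability
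\[
\lesssim B^{-1/2}+B^{-1/8}+L_n^{1/4}n^{-1/6}.
\]
When such a $w'$ exists, optimality gives $\|\wh w-\wh q\|\le\|w'-\wh q\|$ in the empirical norm over the external controls of the fold. Thus $\|\wh w-q\|\le2\|\wh q-q\|+r\|q\|_\infty$. The first term is $O_p(\epsilon_q)$ by \eqref{eq:rates} and the conditional Markov inequality. Since $B$ is arbitrary, both claims follow.
\end{proof}

\paragraph{A uniform expansion of weighted averages.}
We next prove that
\begin{equation}\label{eq:expansion}
\sup_{g\in\cV}\bigl|\Pn\{(1-A)\wh wg\}-\Pn\{(1-A)qg-\xi\,\sE_0g\}\bigr|=O_p(n^{-1/2}\zeta_n).
\end{equation}
For any function $h(X)$, the contribution of fold $k$ to this difference equals
\begin{equation}\label{eq:four}
\begin{aligned}
&\Pk\{(1-A)(\wh w-q)(g-\sE_0g)\}+\Pk[\{(1-A)\wh w-A\}h]\\
&\qquad+\Pk\{(1-A)(\wh w-q)(\sE_0g-h)\}+\Pk\{\xi(\sE_0g-h)\}.
\end{aligned}
\end{equation}
Take $h=\wh\sE_0g$.

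For the first term, condition on the training data and on all $(A_i,X_i)$ in the fold. The numbers $v_i=(1-A_i)\{\wh w_i-q(X_i)\}$ are then fixed, because calibration is done within folds. By the mixture representation it suffices to consider $g=I(y\le t,\delta=d)$. After symmetrization, the supremum over $t$ is bounded by a maximum of Rademacher partial sums, taken in the order of the $Y_i$. Doob's inequality gives the bound $4n^{-1}(\sum_iv_i^2)^{1/2}$ for the expected supremum. So the first term is uniformly $O_p(e_n/\sqrt n)$.

On the event of feasibility, the second term is $\lesssim n^{-1/2}L_n^{-1/4}$, since \eqref{eq:cc} extends to left limits and mixtures. We also have $|\sE_0g-\wh\sE_0g|\lesssim\sup_t|S-\wh S^{(-k)}|$ pointwise. The third term is therefore uniformly $O_p(e_n\epsilon_S)$ by the Cauchy--Schwarz inequality. The fourth is a centered empirical process given the training data. By A3 and Lemma~\ref{lem:ep}, it is uniformly $O_p\{n^{-1/2}(\epsilon_S^{1/2}+n^{-1/6})\}$. Since $\epsilon_S^{1/2}\le L_n\epsilon_S+L_n^{-1}$, summing over terms and folds proves \eqref{eq:expansion}.

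\paragraph{Proof of (a).}
Apply \eqref{eq:expansion} to $\cN(t)$ and $\cY(t)$, which lie in $2\cV$. Apply Lemma~\ref{lem:ep} to the leading terms and to the trial cohort. This gives $\rho_n=O_p\{n^{-1/2}(1+\zeta_n)\}$, which is the stated rate and tends to zero. Lemma~\ref{lem:root} completes the proof.

\paragraph{Proof of (b).}
Fix $g\in2\cV$ and $\varepsilon>0$. By the mixture representation and the span assumption, $\sE_0g$ is within $\varepsilon$ in $L_2(P_0)$ of a finite linear combination of the $\bar S(u\mid\cdot)$. In \eqref{eq:four}, let $h$ be the same combination of the $\wh S^{(-k)}(u\mid\cdot)$. The first, second, and fourth terms are $O_p(n^{-1/2})$. The third is at most $\|\wh\omega-\omega\|_n\{\varepsilon+o_p(1)\}$ in absolute value, and the first factor is $O_p(1)$ and free of $\varepsilon$.

Hence $\wh N_0$ and $\wh R_0$, together with their one-sided limits, converge in probability at each $t$. By monotonicity, as in the Glivenko--Cantelli theorem, the convergence is uniform. So $\rho_n=o_p(1)$ and Lemma~\ref{lem:root} applies.

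\paragraph{Proof of (c).}
Now $\rho_n=O_p(n^{-1/2})$. Write $\wh a=\wh a(\cdot\,;\theta_0)$. Since $\sum_a(a-\wh a)e^{a\theta_0}\wh R_a=0$, we have exactly
\[
\wh U(t;\theta_0)=\Pn\Bigl\{\wh\omega\int_0^t(A-\wh a)\,d\cM\Bigr\}.
\]
Let $\psi_t[f]$ be defined as in \eqref{eq:psi}, with a function $f$ of time in place of $\bar a$. By \eqref{eq:pop}, $\E\psi_t[f]=0$ for every fixed $f$. When $\|f\|_v\lesssim1$, the restriction of $\int_0^t(A-f)\,d\cM$ to either cohort lies in a fixed multiple of $\cV$. The functions $\psi_t[f]$ thus form a tame class. Because \eqref{eq:expansion} is uniform, it applies with $f=\wh a$ and gives
\[
\sup_t|\wh U(t;\theta_0)-\Pn\psi_t[\wh a]|=O_p(n^{-1/2}\zeta_n).
\]
Also $|\psi_t[\wh a]-\psi_t|\lesssim\rho_n$, so Lemma~\ref{lem:ep} gives $\sup_t|\Gn(\psi_t[\wh a]-\psi_t)|=O_p(n^{-1/6})$. Therefore
\begin{equation}\label{eq:linear}
\sup_t|\wh U(t;\theta_0)-\Pn\psi_t|=O_p(n^{-1/2}\zeta_n).
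\end{equation}
Combining this with \eqref{eq:mvt} at $t=\tau$ proves (c).

\paragraph{Proof of the corollary.}
Let $Z=e^{\Psi(X)}$ under $P_0$. Suppose a square-integrable $f(Z)$ is orthogonal to $e^{-sZ}$ for all $s\in[0,\Lambda_*(\tau)]$. The function $s\mapsto\E\{f(Z)e^{-sZ}\}$ is analytic on $s>0$ and vanishes on an interval, so it vanishes identically. Uniqueness of Laplace transforms gives $f(Z)=0$. The closed span of the limiting curves therefore contains every square-integrable function of $\Psi(X)$. This includes each $S(t\mid X)$, so (b) applies. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

\paragraph{Choice of the propensity-score error.}
Let $v$ be a nonzero multiple of the residual of $S(t_0\mid\cdot)$ on $h$ in $L_2(P_1)$, scaled so that $|v|\le1/2$. Then $\E(Avh)=0$, and in particular $\E(Av)=0$. Put
\[
H(t)=\int v(x)S(t\mid x)\,dP_1(x),\qquad \beta(t)=e^{\Lambda(t)}H(t).
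\]
Then $\beta(0)=0$, $|\beta|\le1/2$, and $|dH|\le e^{-\Lambda}d\Lambda/2$. Since $2\int_0^{t_0}H\,dH=H(t_0)^2>0$, the function $\beta$ is nonzero on a set of positive $d\Lambda$ measure. By A4, $\E\{A\beta(Y)^2\}>0$. Changing the sign of $v$ if necessary, we may assume $\E\{A\beta(Y)\}\le0$.

\paragraph{The population score.}
Write $\epsilon=\epsilon_n$ and $R=R_0=R_1$. Under the weights $q(1+\epsilon v)$, the population control processes are
\[
\wt R_0=R(1+\epsilon\beta),\qquad d\wt N_0=R\{(1+\epsilon\beta)\,d\Lambda-\epsilon\,d\beta\}.
\]
At $\theta=0$ the risk-set average is $1/(2+\epsilon\beta)$, and $dN_1=R\,d\Lambda$. Since $R(t)=\E\{AI(Y\ge t)\}$, the population score is
\[
\wt U=\int_0^\tau R\,\frac{\epsilon\,d\beta}{2+\epsilon\beta}
=\E\Bigl[A\log\Bigl\{1+\frac{\epsilon\beta(Y)}2\Bigr\}\Bigr]
\le-\frac{\epsilon^2}{16}\E\{A\beta(Y)^2\}=:-c\epsilon^2 .
\]
Here we used $\log(1+x)\le x-x^2/4$ for $|x|\le1/4$.

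\paragraph{Calibration does not remove the error.}
We have $\wh d_i=\wh q_i\{1+O_p(n^{-1/2})\}$, and $n^{-1/2}=o(\epsilon^2)$. Given the training data of fold $k$,
\[
\E[\{(1-A)\wh q-A\}\wh h^{(-k)}]=\epsilon\,\E\{Av(\wh h^{(-k)}-h)\}=o_p(\epsilon^2).
\]
Hence the baseline imbalance $\Delta=\Pn[\{(1-A)\wh d-A\}\wh h]$ is $o_p(\epsilon^2)$. The matrix $Q=\Pn\{(1-A)\wh d\,\wh h\wh h^\top\}$ has inverse $O_p(1)$. So the weights $\wh d_i(1-\wh h_i^\top Q^{-1}\Delta)$ satisfy the constraint in \eqref{eq:mec} and are positive with probability tending to one. Their average divergence is $o_p(\epsilon^4)$, and that of the minimizer $w$ is no larger.

For $d$ in a compact subset of $(0,\infty)$, positivity of $G''$ and convexity give $|u-d|\lesssim D_G(u\|d)^{1/2}+D_G(u\|d)$ for all $u>0$. Thus $\Pn\{(1-A)|w-\wh q|\}=o_p(\epsilon^2)$.

\paragraph{Conclusion.}
By Lemma~\ref{lem:ep}, the four empirical processes are uniformly within $o_p(\epsilon^2)$ of $\wt N_0,\wt R_0,N_1,R_1$. By \eqref{eq:parts}, $\wh U(\tau;0)\le-c\epsilon^2/2$ with probability tending to one. The total weight is $2n_1$, so $0\le\wh\Gamma(\tau;\theta)\le1/2$ for all $\theta$. Every root is therefore at most $-c\epsilon^2$. \qed

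\subsection{Proof of Proposition~\ref{prop:var}}

Here $\rho_n=O_p(n^{-1/2})$. Lemma~\ref{lem:root} and \eqref{eq:parts} show, in turn, that $\wh\Lambda$, $\wh G_0$, and $\wh\eta_{t,i}$ have uniform errors $O_p(n^{-1/2})$. They also show that, with probability tending to one,
\[
\sup_t|\wh m_{t,i}-m_t(X_i)|\lesssim\rho_n+\sup_t|\wh S_i(t)-S(t\mid X_i)|\quad\text{for all }i.
\]
In particular, $\wh\eta$ and $\wh m$ are uniformly bounded. Now
\[
\wh\psi_t-\psi_t=(\wh\omega-\omega)(\wh\eta_t-\wh m_t)+\omega(\wh\eta_t-\eta_t)-\xi(\wh m_t-m_t).
\]
By Lemma~\ref{lem:weights}, \eqref{eq:rates}, and A3, the empirical norm of this difference is $O_p(e_n+\epsilon_S)=O_p(\zeta_n)$, uniformly in $t$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}(a) and (b)}

Part (a) follows from the truncation in \eqref{eq:update}. For (b), note that $J^4\zeta_n\to0$ implies $J=O(n^{1/64})$. Write $z,\gamma$ for the first $J$ coordinates, and $|\cdot|$ for the Euclidean or operator norm. The $z_j$ and $\gamma_j$ are bounded uniformly in $j$.

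\paragraph{Expansion of the stacked scores.}
Summing the bound of Lemma~\ref{lem:ep} over the functions $b$ in use gives $\max_{a,b}\|\wh b_a-\bar b_a\|_\infty=O_p(J/\sqrt n)$. With probability tending to one, $\|\wh b_a\|_v\lesssim1$ for all of them. Since $\Pn\{I(A=a)(b-\wh b_a)\cY\}=0$ at each time,
\[
\wh Z_{a,b,t}-\Pn\chi_{a,b,t}=\Pn\Bigl\{I(A=a)\int_0^t(\bar b_a-\wh b_a)\,d\cM^c\Bigr\}.
\]
The functions $I(A=a)\int_0^tf\,d\cM^c$ with $\|f\|_v\lesssim1$ are centered and form a tame class. So the right side is uniformly $O_p(n^{-2/3})$. By \eqref{eq:parts}, $\wh\chi-\chi$ is uniformly $O_p(J/\sqrt n)$. Together with \eqref{eq:mvt}, \eqref{eq:linear}, and Proposition~\ref{prop:var}, this yields
\begin{equation}\label{eq:stack}
\max_{j\le J}\Bigl\{\bigl|\sqrt n\{\wh W_j+\wh\gamma_j(\wh\theta_{\CC}-\theta_0)\}-\Gn z_j\bigr|+\|\wh z_j-z_j\|_n+|\wh\gamma_j-\gamma_j|\Bigr\}=O_p(\zeta_n).
\end{equation}

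\paragraph{Population coefficients.}
Let $\Sigma=\E zz^\top+J^{-1}I_J$. Let $c_J$ minimize $c^\top\Sigma c$ subject to $c^\top\gamma=1$, with minimum $v_J$. Then $c_J=v_J\Sigma^{-1}\gamma$. Comparison with any fixed finite coefficient vector shows that $\limsup v_J\le V_{\eff}$. Hence $v_J\lesssim1$ and $|c_J|\lesssim J^{1/2}$. Since $c_J^\top z\in\mathcal C$, the Pythagorean identity gives
\begin{equation}\label{eq:l2}
\E(c_J^\top z-\phi_{\eff})^2=\E(c_J^\top z)^2-V_{\eff}\le v_J-V_{\eff}\to0 .
\end{equation}

\paragraph{Estimated coefficients.}
Bounding the operator norm by the Frobenius norm gives $|\wh\Sigma-\Sigma|=O_p(J\zeta_n)$. Also $|\wh\Sigma^{-1}|\le J$. For $\wt c=v_J\wh\Sigma^{-1}\wh\gamma$,
\[
|\wt c-c_J|=\bigl|\wh\Sigma^{-1}\{v_J(\wh\gamma-\gamma)-(\wh\Sigma-\Sigma)c_J\}\bigr|=O_p(J^{5/2}\zeta_n).
\]
It follows that $\wh\gamma^\top\wt c=1+O_p(J^3\zeta_n)$. As $\wh c=\wt c/\wh\gamma^\top\wt c$, we obtain $|\wh c-c_J|=O_p(J^{7/2}\zeta_n)$.

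\paragraph{Conclusion.}
We have $\wh c^\top\wh\gamma=1$ and $|\Gn z|=O_p(J^{1/2})$. By \eqref{eq:stack} and \eqref{eq:l2},
\[
\sqrt n(\wh\theta_{\CC}+\wh c^\top\wh W-\theta_0)=\Gn c_J^\top z+O_p(J^4\zeta_n)=\Gn\phi_{\eff}+o_p(1).
\]
Thus $\wh c^\top\wh W=O_p(n^{-1/2})$, and the truncation is inactive with probability tending to one. Finally, $\|\wh c^\top\wh z-c_J^\top z\|_n=O_p(J^4\zeta_n)$, and $\|c_J^\top z-\phi_{\eff}\|_n=o_p(1)$ by \eqref{eq:l2}. The law of large numbers gives consistency of the variance estimator. \qed

\subsection{Proof of Theorem~\ref{thm:eff}(c)}

\paragraph{Submodels.}
The observation $O$ is a function of $(A,X,T^*,C)$. Let $\mathcal S$ be the space of centered square-integrable functions of $(A,X,T^*)$. Regularity and efficiency refer to the paths in the model whose likelihood ratio is
\[
1+\varepsilon\{s+s^c(A,C)\}+O(\varepsilon^2)\quad\text{uniformly},
\]
where $s\in\mathcal S$ and $s^c$ are bounded and $\E(s^c\mid A)=0$. The observed score is $\E(s+s^c\mid O)$. We show that $\phi_{\eff}$ is a gradient of $\theta$ and is a limit of such scores.

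\paragraph{Derivatives of the marginal hazards.}
First consider such a path without imposing \eqref{eq:ph}. Let $F^a$ be the law on $[0,\tau]\cup\{\infty\}$ with cumulative hazard $\Lambda^a$. Along the path, $dF^a_\varepsilon/dF^a=1+\varepsilon\sigma_a+O(\varepsilon^2)$, where
\begin{align*}
\sigma_1&=\E(s\mid A=1,T^*)-\E(s\mid A=1),\\
\sigma_0&=\E^\dagger\{\E(s\mid A=1,X)-\E(s\mid A=1)+s(0,X,T^*)-\E(s\mid A=0,X)\mid T^*\}.
\end{align*}
Under $\E^\dagger$, $X\sim P_1$ and $T^*$ follows its external-control law given $X$. By A3, this joint law has a bounded density with respect to the external-control law. The hazards satisfy $d\Lambda^a_\varepsilon/d\Lambda^a=1+\varepsilon\ell_a+O(\varepsilon^2)$, where
\[
\ell_a(t)=\sigma_a(t)-e^{\Lambda^a(t)}\int_{[t,\infty]}\sigma_a\,dF^a .
\]
Thus $s\mapsto\ell[s]=\ell_1-\ell_0$ extends to a bounded linear map from $\mathcal S$ to $L_2(d\Lambda)$.

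Hold the function $\eta_t$ and the censoring law fixed. By \eqref{eq:pop}, in its form $dN_a=R_a\,d\Lambda^a$ that does not use \eqref{eq:ph},
\[
\E_\varepsilon[A\{\eta_t+\E_\varepsilon(\eta_t\mid X,A=0)\}]
=\sum_a\int_0^t(a-\bar a)R_{a,\varepsilon}\,(d\Lambda^a_\varepsilon-d\Lambda^a).
\]
The derivative of the left side at zero is $\E\{A(\eta_t+m_t)s\}+\E\{(1-A)q(\eta_t-m_t)s\}$, which equals $\E(\psi_ts)$. On the right side we use $(1-\bar a)\,dN_1=\bar a\,dN_0=d\Gamma$. By continuity in $s$,
\begin{equation}\label{eq:deriv}
\E(\psi_ts)=\int_0^t\ell[s]\,d\Gamma\qquad\text{for all }s\in\mathcal S .
\end{equation}

\paragraph{Every element of $\mathcal C$ is a gradient.}
By A4 and \eqref{eq:ph}, $\E(\omega\eta_t\mid A,C)=0$, and $\E(\xi m_t\mid A,C)$ depends only on $A$. Also $\E(\chi_{a,b,t}\mid A,C)=0$, because $\E[\{b-\bar b_a(u)\}I(T\ge u)\mid A=a]=0$ for each $u$. Hence
\begin{equation}\label{eq:orth}
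\E(z_js^c)=0\quad\text{for all }j\text{ and all }s^c.
\end{equation}
Moreover, $\E(\chi_{a,b,t}\mid A,X,T^*)=0$ by the martingale property of $\cM^c$. If the path satisfies \eqref{eq:ph}, then $\ell[s]$ equals the constant $\dot\theta=d\theta_\varepsilon/d\varepsilon|_{\varepsilon=0}$. So \eqref{eq:deriv} gives $\E\{z_j(s+s^c)\}=\gamma_j\dot\theta$ for every $j$, which proves the claim.

\paragraph{The minimizer has no censoring component.}
For each $j$, the line through $\phi_{\eff}$ in the direction $z_j-\gamma_j\phi_{\eff}$ lies in $\mathcal C$. Minimality therefore gives
\begin{equation}\label{eq:normal}
\E(\phi_{\eff}z_j)=\gamma_jV_{\eff}.
\end{equation}
We claim that $\phi_{\eff}=\E(s^*\mid O)$ for some $s^*\in\mathcal S$. On the event $C=\tau$, $T^*$ is observed. Hence $\E\{\E(s\mid O)^2\}\ge\min_aG_a(\tau)\,\E s^2$, and the map $s\mapsto\E(s\mid O)$ has closed range. It suffices to show that $\phi_{\eff}$ is orthogonal to each square-integrable $g(O)$ with $\E(g\mid A,X,T^*)=0$.

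Such a $g$ is a censoring-martingale integral \citep{rr}, as the following calculation confirms. Write $g=g_c(A,X,Y)$ when $\cN^c(\tau)=1$, and put $H(t)=G_A(t)^{-1}\int_0^tg_cG_A\,d\Lambda^c_A$. The zero conditional mean forces $g=-H(Y)$ when $\cN^c(\tau)=0$. With $f=g_c+H$ we have $dH=f\,d\Lambda_A^c$, so $g=\int f\,d\cM^c$. The Cauchy--Schwarz inequality and A4 give $\E\int f^2\cY\,d\Lambda_A^c<\infty$.

By the martingale isometry and the density of $\mathcal B$ and $\mathcal T$, we need only consider $f=I(A=a)b(X)I(u\le t)$. Then
\[
g=\chi_{a,b,t}+I(A=a)\int_0^t\bar b_a\,d\cM^c .
\]
The first term is orthogonal to $\phi_{\eff}$ by \eqref{eq:normal}. By optional stopping at $T$, the second equals $\E(s^c\mid O)$ for
\[
s^c=I(A=a)\int_0^t\bar b_a(u)\{dI(C\le u,C<\tau)-I(C\ge u)\,d\Lambda_a^c(u)\}.
\]
It is therefore orthogonal to $\phi_{\eff}$ by \eqref{eq:orth}. This proves the claim.

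By \eqref{eq:deriv} and \eqref{eq:normal}, $\int_0^t\ell[s^*]\,d\Gamma=V_{\eff}\Gamma(t)$ for $t\in\mathcal T$. Since $\mathcal T$ is dense and $d\Gamma$ is equivalent to $d\Lambda$, we conclude that $\ell[s^*]=V_{\eff}$ in $L_2(d\Lambda)$.

\paragraph{Paths that satisfy proportional hazards exactly.}
Take a bounded $s\in\mathcal S$ and a real $\kappa$, and start from the path with likelihood ratio $1+\varepsilon s$. Let $\wt F^1_\varepsilon$ have cumulative hazard $e^{\theta_0+\varepsilon\kappa}\Lambda^0_\varepsilon$. With $\varrho=\kappa-\ell[s]$,
\[
\frac{d(\wt F^1_\varepsilon-F^1_\varepsilon)}{dF^1}=\varepsilon r+O(\varepsilon^2)\ \text{uniformly},\qquad
r(t)=\varrho(t)I(t\le\tau)-\int_0^{t\wedge\tau}\varrho\,d\Lambda^1 .
\]
Add the signed measure $P_1(dx\mid\mathcal X_0)\,(\wt F^1_\varepsilon-F^1_\varepsilon)(dt)$ to the perturbed trial law of $(X,T^*)$. This leaves the covariate law, and hence $\Lambda^0_\varepsilon$, unchanged. It turns the marginal law of $T^*$ into $\wt F^1_\varepsilon$.

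By A6, $P_1(dx\mid\mathcal X_0)F^1(dt)$ has a bounded density $k(x,t)$ with respect to the original trial law. For small $|\varepsilon|$ we therefore obtain a probability law in the model, with $\theta_\varepsilon=\theta_0+\varepsilon\kappa$ and likelihood ratio $1+\varepsilon(s+Akr)+O(\varepsilon^2)$. Moreover,
\begin{equation}\label{eq:corr}
\|Akr\|_{L_2}\lesssim\|\kappa-\ell[s]\|_{L_2(d\Lambda)}.
\end{equation}

\paragraph{Conclusion.}
If $\ell[s]$ is constant, we may take $r=0$. So the scores of paths in the model are exactly the $\E(s+s^c\mid O)$ with $\ell[s]$ constant, and they form a linear space. Now take $\kappa=V_{\eff}$ and let bounded $s$ tend to $s^*$ in $\mathcal S$. By \eqref{eq:corr}, the observed scores tend to $\phi_{\eff}$. Thus $\phi_{\eff}$ is a gradient in the closed tangent space, that is, the efficient influence function. The path with $s=0$ and $\kappa=1$ has $\dot\theta=1$, so $\phi_{\eff}\ne0$.

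An estimator that is asymptotically linear with the efficient influence function is regular. The limit law of any regular estimator is $N(0,V_{\eff})$ convolved with another law \citep[Theorem~25.20 and Lemma~25.23]{vdv}. \qed

\subsection{Proof of Theorem~\ref{thm:blind}}

\paragraph{The lower bound.}
Let $\mathcal G$ be generated by all $(A_i,X_i)$, the external outcomes, and the randomization. Let $N_1'$ and $R_1'$ be the conditional expectations of $\wh N_1$ and $\wh R_1$ given $\mathcal G$. They converge uniformly to $N_1$ and $R_1$ by Lemma~\ref{lem:ep}. Let $a'$ and $U'$ be $\wh a(\cdot\,;\theta_0)$ and $\wh U(\tau;\theta_0)$ computed with these processes in place of $\wh N_1,\wh R_1$. Then $U'$ is $\mathcal G$-measurable. With $\wh a=\wh a(\cdot\,;\theta_0)$,
\[
\wh a-a'=\frac{(1-\wh a)e^{\theta_0}(\wh R_1-R_1')}{\wh R_0+e^{\theta_0}R_1'}.
\]
Putting $d\Lambda'=d(\wh N_0+N_1')/(\wh R_0+e^{\theta_0}R_1')$, we obtain the exact identity
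\[
\wh U(\tau;\theta_0)-U'=\Pn\{A(g-\sE_1g)\}\big|_{g=g_n},\qquad
g_n=\int_0^\tau(1-\wh a)(d\cN-e^{\theta_0}\cY\,d\Lambda').
\]
With probability tending to one, $g_n$ lies in a fixed multiple of $\cV$. By \eqref{eq:parts} it converges uniformly to the restriction of $\eta_\tau$ to $A=1$. Lemma~\ref{lem:ep} and \eqref{eq:mvt} now give
\[
\{\Gamma(\tau)+o_p(1)\}\sqrt n(\wh\theta-\theta_0)=\sqrt n\,U'+\Gn\{A(\eta_\tau-\sE_1\eta_\tau)\}+o_p(1).
\]
We may assume $V_{\rm blind}>0$. Given $\mathcal G$, the second term on the right is a normalized sum of independent, centered, bounded variables. By the Berry--Esseen theorem, its conditional distribution function converges uniformly, in probability, to that of $N\{0,\Gamma(\tau)^2V_{\rm blind}\}$. Among intervals of a given length, the one centered at zero has the largest probability under this law. Conditioning on $\mathcal G$ proves the bound.

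\paragraph{The example.}
Let $p_1=1/2$, $C=\tau=\log4$, and $t_1=\log2$. In both cohorts let $T$ be standard exponential. Let $X$ equal $B=I(T\le t_1)$, flipped independently with probability $\nu$. Then $q=1$ and $\theta_0=0$. Assumptions A1--A5 hold, and A6 holds with $\alpha=2\nu$. Also $\bar a=1/2$, $d\Gamma=e^{-t}dt/4$, and $\Gamma(\tau)=3/16$.

In the trial cohort $\eta_\tau=\cM(\tau)/2$, and $\Var\{\cM(\tau)\mid B=0\}=1/2$. Since $X\perp T\mid B$,
\[
\E\Var\{\cM(\tau)\mid X\}\ge\E\Var\{\cM(\tau)\mid B\}\ge\tfrac14 .
\]
Hence $V_{\rm blind}\ge\frac12\cdot\frac14\cdot\frac14\cdot(16/3)^2=8/9$.

On the other hand, $\int_0^{t_1}e^u\,d\cM(u)=2B-1$. By \eqref{eq:psi},
\[
\int_0^{t_1}e^u\,d\psi_u=(2A-1)\{B-\E(B\mid X)\},\qquad \int_0^{t_1}e^u\,d\Gamma(u)=t_1/4 .
\]
Approximating $e^uI(u\le t_1)$ by step functions with jumps in $\mathcal T$ shows that the ratio of these two quantities belongs to $\mathcal C$. Its variance is $16\nu(1-\nu)/(\log2)^2\le34\nu$, which bounds $V_{\eff}$. \qed

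\begin{thebibliography}{99}\small

\bibitem[Bickel et al.(1991)]{brw}
P.~J. Bickel, Y.~Ritov, and J.~A. Wellner. Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Annals of Statistics}, 19:1316--1346, 1991.

\bibitem[Chamberlain(1987)]{chamberlain}
G.~Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34:305--334, 1987.

\bibitem[Gabriel et al.(2024)]{gabriel}
E.~E. Gabriel et al. Propensity weighting plus adjustment in proportional hazards model is not doubly robust. \emph{Biometrics}, 80, 2024. arXiv:2310.16207.

\bibitem[Hansen(2008)]{hansen}
B.~B. Hansen. The prognostic analogue of the propensity score. \emph{Biometrika}, 95:481--488, 2008.

\bibitem[Hirshberg and Wager(2021)]{hw}
D.~A. Hirshberg and S.~Wager. Augmented minimax linear estimation. \emph{Annals of Statistics}, 49:3206--3227, 2021.

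\bibitem[Lee et al.(2026)]{lkk}
S.~Y. Lee, Y.~Kwon, and J.~K. Kim. MEC-Cox: Machine-learning-assisted generalized entropy calibration for ATT marginal hazard-ratio estimation. arXiv:2606.08305, 2026.

\bibitem[Lu and Tsiatis(2008)]{lu}
X.~Lu and A.~A. Tsiatis. Improving the efficiency of the log-rank test using auxiliary covariates. \emph{Biometrika}, 95:679--694, 2008.

\bibitem[Luo et al.(2025)]{luo}
J.~Luo, D.~Rava, J.~Bradic, and R.~Xu. Doubly robust estimation under a possibly misspecified marginal structural Cox model. \emph{Biometrika}, 112:asae065, 2025.

\bibitem[Pham et al.(2023)]{pham}
K.~Pham, D.~A. Hirshberg, P.-M. Huynh-Pham, M.~Santacatterina, S.-N. Lim, and R.~Zabih. A stable and efficient covariate-balancing estimator for causal survival effects. arXiv:2310.02278, 2023.

\bibitem[Robins(1998)]{robins98}
J.~M. Robins. Marginal structural models. In \emph{1997 Proceedings of the American Statistical Association, Section on Bayesian Statistical Science}, pages 1--10, 1998.

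\bibitem[Robins and Rotnitzky(1992)]{rr}
J.~M. Robins and A.~Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology: Methodological Issues}, pages 297--331. Birkh\"auser, 1992.

\bibitem[van der Vaart(1998)]{vdv}
A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[van der Vaart and Wellner(1996)]{vw96}
A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[van der Vaart and Wellner(2011)]{vw11}
A.~W. van der Vaart and J.~A. Wellner. A local maximal inequality under uniform entropy. \emph{Electronic Journal of Statistics}, 5:192--203, 2011.

\bibitem[Wu and Sitter(2001)]{wu}
C.~Wu and R.~R. Sitter. A model-calibration approach to using complete auxiliary information from survey data. \emph{Journal of the American Statistical Association}, 96:185--193, 2001.

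\bibitem[Xu et al.(2026)]{xu}
W.~Xu, Y.~Zhang, T.~Gerhard, and Z.~Tan. Re-examining and calibrating weighted survival analysis for causal inference. arXiv:2605.15702, 2026.

\bibitem[Zhang et al.(2026)]{zhang}
B.~Zhang, Y.~Chen, Y.~Du, and T.~Wang. Bridging balancing weights and augmentation in covariate-adjusted analyses with time-to-event endpoints: Theory and practical recommendations. arXiv:2608.06774, 2026.

\bibitem[Zhao and Percival(2017)]{zhao}
Q.~Zhao and D.~Percival. Entropy balancing is doubly robust. \emph{Journal of Causal Inference}, 5(1), 2017.

\bibitem[Zubizarreta(2015)]{zub}
J.~R. Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. \emph{Journal of the American Statistical Association}, 110:910--922, 2015.

\end{thebibliography}

\end{document}
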